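\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Nrd}{\operatorname{Nrd}}
\newcommand{\rec}{\operatorname{rec}}

\title{Integer Quadratic Programming over a Polyhedron with One Quadratic Constraint Is in NP, via Matrix Pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a quadratic function over those integer points of a polyhedron that satisfy one quadratic inequality (IQP1QC). The data are rational and all variables are integer. Nothing is assumed about convexity, boundedness, the dimension or the number of linear constraints. Every optimal solution may have exponentially many digits. We prove that the decision version of (IQP1QC) is nevertheless NP-complete, that unboundedness is NP-complete as well, and that a finite optimal value has polynomial size. In particular, integer feasibility of two quadratic inequalities together with arbitrarily many linear ones is in NP. The proof uses the pencil of the two Hessians. A solution can either be traded for a short certificate or be confined to a polyhedron of polynomial size on whose recession cone some member of the pencil is nonnegative. What then remains is one quadratic equation over the number field generated by the multiplier.
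\end{abstract}

{\bf Keywords}: Quadratically constrained quadratic program, integer programming, matrix pencil, copositivity, NP-completeness, quadratic Diophantine equation.

\section{Introduction}

Quadratic programming with one quadratic constraint (QP1QC) is tractable over the reals. Building on Mor\'e \cite{More}, Hsia, Lin and Sheu \cite{HLS} showed that the positive semidefinite members of the pencil $A+\sigma B$ of the two Hessians tell in polynomial time whether a problem is unbounded, unattainable or solvable. In their hard case the pencil has exactly one such member. This paper shows that the pencil also governs the integer problem
\[
{\rm (IQP1QC)}:\qquad \inf\ F(x)\quad{\rm s.t.}\quad G(x)\le0,\quad x\in Q\cap\Z^n .
\]
Here $Q$ is a rational polyhedron given by linear inequalities, and $F,G$ are rational polynomials of degree at most two with quadratic parts $x^TAx$ and $x^TBx$. The decision version asks for a feasible $x$ with $F(x)\le\gamma$. It is a system of two arbitrary quadratic inequalities and any number of linear ones.

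With many quadratic constraints, integer programming is undecidable \cite{Jer}. Positive results have come from two directions. The first looks for short solutions. Del Pia, Dey and Molinaro \cite{DDM} proved that a feasible mixed-integer system with {\it one} quadratic inequality has a solution of polynomial size. See \cite{AH} for recent algorithms in that setting, and \cite{DS} for attainment under quadratic constraints. As noted in \cite{DDM}, the approach stops at two inequalities, since these express Pell equations, whose least solutions can be exponentially long.

The second direction treats a single quadratic {\it equation}, which is the case $G=-F$. Siegel \cite{Sie} gave a decision procedure, and Grunewald and Segal \cite{GS} gave one that allows linear inequalities. Dietmann \cite{Die} obtained polynomial search bounds for nonsingular equations in a fixed number $n\ge3$ of variables. Lagarias \cite{Lag} showed that the case $n=2$, with nonnegativity constraints, is in NP.

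Our result covers all pairs $F,G$, all polyhedra and all dimensions.

\begin{thm}\label{main}
For (IQP1QC) with rational data and $n$ part of the input:
\begin{itemize}
\item[(a)] deciding whether some feasible $x$ has $F(x)\le\gamma$, for a given $\gamma\in\Q$, is NP-complete;
\item[(b)] deciding whether the problem is unbounded below is NP-complete;
\item[(c)] a finite optimal value has polynomial encoding length, and it can be computed in polynomial time with an NP oracle.
\end{itemize}
\end{thm}

There are three obstacles. The S-lemma fails over a polyhedron, so a multiplier need not exist. When one exists it may be irrational, even for rational data. Finally, eliminating variables one at a time may square the size of the numbers at each of $n$ steps. We therefore remove at once all dominant directions along which $F$ and $G$ are both affine. This yields a certificate, or else a multiplier valid on a smaller polyhedron, and we show that two such rounds suffice. The hard case of \cite{HLS} then reappears as a quadratic equation over a totally real number field, indefinite at exactly one place.

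Several ideas are borrowed. Decomposing a point along the zeros of a copositive form follows \cite{DDM}. Preserving the signs of all linear forms with short coefficients comes from Frank and Tardos \cite{FT}. Certificates for Pell-type equations by repeated squaring rest on Shanks's infrastructure, as used by Lagarias \cite{Lag} and, over number fields, by Thiel \cite{Thi}. Moving a solution into a cone by integral automorphs is the method of \cite{GS}.

Section 2 treats problems in which only one quadratic function matters. Section 3 establishes the results on the pencil, and Section 4 those on quadratic equations. Theorem \ref{main} is proved in Section 5. Section 6 gives examples, and Section 7 concludes.

\section{(IQP1QC) with One Relevant Quadratic Function}

After scaling, $F$, $G$, $A$ and $B$ have integer coefficients. We put $q=(F,G)$, write $|\cdot|$ for the maximum norm, and read vector inequalities coordinatewise. For a symmetric matrix $P$ we write $P(v)=v^TPv$. The {\it slope} of a function along $v$ is its directional derivative. A {\it solution} is a point $x\in Q\cap\Z^n$ with $q(x)\le0$.

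\medskip\noindent{\bf Sizes.}
An object is {\it small} if its encoding length is polynomial in the input length. An algebraic number is encoded by its coordinates in a field $\Q(\theta)$, together with the minimal polynomial of $\theta$ and an isolating interval. A polyhedron is small if each of its inequalities is small, over one small field. A real quantity is {\it bounded} if its absolute value is at most $2^{\rm poly}$. A positive number is {\it moderate} if its reciprocal is bounded. We write $a\lesssim b$ if $a\le Cb$ with $C$ bounded.

We use standard facts from \cite{Sch,Len} without comment. A positive small algebraic number is moderate. Roots of small polynomials are small. Vertices, extreme rays and projections of small polyhedra are small, and their Hoffman constants are bounded. Linear algebra, sign tests and factorization of polynomials over a number field take polynomial time. Constructions will be nested only a fixed number of times, so all polynomial bounds are absolute.

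\medskip\noindent{\bf Certificates.}
A {\it certificate of value} $\gamma$ is a small object, checkable in polynomial time, which guarantees a feasible point with $F\le\gamma$. Value $-\infty$ means that the problem is unbounded. We use four kinds.
\begin{itemize}
\item A small feasible point $x$ has value $F(x)$.
\item A small integer polynomial curve $x(s)$, feasible for all large integers $s$ and with $F(x(s))\to-\infty$, has value $-\infty$.
\item Cone certificates, of value $-\infty$, are defined in Section 3.
\item Equation certificates, of small finite value, are defined in Section 4.
\end{itemize}
A solution $x$ is {\it certified} if some certificate has value at most $F(x)$. We shall prove that every solution is certified.

Every integer point of a small rational polyhedron $Q'$ lies in a small {\it lattice cone} $\{x_0+\sum s_if_i: s\in\N^m\}$, where $x_0\in Q'$ and $f_i\in\rec Q'$ are integer vectors and the $f_i$ are linearly independent \cite{Sch}. Substituting gives an instance on the orthant $\R^m_+$. A certificate may begin with such a substitution, so we may always pass to an orthant.

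\begin{lem}\label{gap}
Let $D$ be a small polytope and $g_1,g_2$ small quadratic functions. Every local minimum value of $\max(g_1,g_2)$ on $D$ is a small algebraic number. Moreover:
\begin{itemize}
\item[(a)] If $g_1,g_2<0$ at some point of $D$, this also holds at a small relative interior point with coordinates in the field of $D$.
\item[(b)] There is a moderate $\eta$, depending only on the sizes of the data, with the following property. A system of small linear inequalities that bound all variables, together with $g_1=g_2=0$, is solvable if it is solvable with errors at most $\eta$.
\end{itemize}
\end{lem}

\begin{proof}
Restrict to the affine hull of the smallest face containing the minimizer $y$. For some $\tau\in[0,1]$ the function $g^\tau=\tau g_1+(1-\tau)g_2$ is critical at $y$ and takes the minimum value there. Also $g_1(y)=g_2(y)$ unless $\tau\in\{0,1\}$. A quadratic function has at most one critical value, so we are done if $\tau$ is small.

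Otherwise $\tau$ is not a root of any nonzero minor of the augmented matrix of the linear system $\nabla g^\tau=0$. By Cramer's rule, $y$ extends to a smooth family of critical points for nearby parameters, and the critical value is a small rational function $\psi$. Since $\psi'(\tau)=g_1(y)-g_2(y)=0$ and $\tau$ is not small, $\psi$ is a constant, hence small.

For (a), the minimum has moderate absolute value, so a minimizer can be rounded. For (b), Farkas' lemma and Hoffman's bound let us assume that the linear inequalities hold exactly. A positive minimum of $\max(|g_1|,|g_2|)$ is a local minimum of some $\max(\pm g_1,\pm g_2)$, hence moderate.
\end{proof}

\begin{lem}\label{copos}
Let $p(y)=P(y)+b^Ty+p_0$ be small over a real number field, with $P$ copositive. Let $x\in\N^n$ satisfy $p(x)\le0$. One can fix some bounded coordinates of $x$ so that the restricted function, again denoted by $p$, satisfies one of the following.
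\begin{itemize}
\item[(i)] There is a small $f\ge0$, over the same field, with $Pf=0$ and $b^Tf<0$.
\item[(ii)] $P\succeq0$, the kernel $N$ of $P$ contains a positive vector, $p$ is constant along $N$, and $x$ is at bounded distance from $N$. (Possibly no coordinate is left.)
\end{itemize}
\end{lem}

\begin{proof}
If $f\ge0$ and $P(f)=0$, then $Pf\ge0$, and $Pf$ vanishes on the support of $f$. Hence a face of the orthant containing such an $f\ne0$ contains a small one. Subtracting maximal multiples of these vectors at most $n$ times gives
\[
x=y+\sum t_jf_j,\qquad y\ge0,\quad t_j>0,\quad P(y)\ge\delta|y|^2,
\]
where $\delta$ is moderate by Lemma \ref{gap}.

Put $M=1+\max_j|b^Tf_j|$, and call $j$ light if $f_j^TPx\le M$. Fix each coordinate $i$ for which $(Pf_j)_i>0$ for some light $j$. These coordinates of $x$ are bounded. So is $t_j$ whenever the support of $f_j$ contains a fixed coordinate. Split the remaining indices into the light ones, $J$, and the others, $J'$.

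For $j\in J$ the vector $Pf_j$ vanishes on the free coordinates, so $p$ now has a constant small slope $\beta_j$ along $f_j$. If some $\beta_j<0$, we have (i). Otherwise $x'=x-\sum_Jt_jf_j$ satisfies $p(x')\le0$. For $j\in J'$ we have $f_j^TPx'=f_j^TPx>M$. Therefore
\[
0\ge p(x')\ge\delta|y|^2+b^Ty+\sum_{J'}t_j-C
\]
with $C$ bounded, and $x'$ is bounded. Since $\sum_Jt_j\beta_j\le-p(x')$, each $t_j$ with $\beta_j>0$ is bounded too.

Thus $x-v$ is bounded, where $v$ is the sum of the $t_jf_j$ with $j\in J$ and $\beta_j=0$. Fix all coordinates outside the support of $v$. Now $v>0$ and $Pv=0$, so copositivity gives $P\succeq0$. The slope of $p$ is a linear form on $N$ that vanishes at $v$. If it is zero, we have (ii). If not, it is negative on an extreme ray of the cone of nonnegative vectors in $N$, and we have (i).
\end{proof}

The next statement is essentially contained in \cite{DDM}.

\begin{cor}\label{one}
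Let $g$ be a small rational quadratic function, and let $x$ be an integer point of a small rational polyhedron $Q'$ with $g(x)\le0$. Then $g\to-\infty$ along a small integer ray in $Q'$, or $x$ lies in a small lattice cone in $Q'$ on which $g$ is constant. In both cases $Q'$ contains a small integer point with $g\le0$.
\end{cor}

\begin{proof}
Pass to an orthant. If the quadratic part of $g$ is not copositive, Lemma \ref{gap}(a) gives the ray. Otherwise apply Lemma \ref{copos}. Alternative (i) gives the ray. In alternative (ii) the affine space $x+N$ is small, and we take a lattice cone in its nonnegative part.
\end{proof}

\begin{lem}\label{auto}
Let a solution $x$ lie in a small rational polyhedron $Q'\subseteq Q$. Suppose that one of $F,G$ is nonpositive on $Q'$, and that it is constant on $Q'$ or tends to $-\infty$ along every ray in $Q'$. Then $x$ is certified.
\end{lem}

\begin{proof}
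If the function is $G$, apply Corollary \ref{one} to $F$. If it is $F$, apply the corollary to $G$. For constant $F$, any small feasible point will do. Otherwise we obtain a small, eventually feasible ray, unless the lattice cone is the single small point $x$.
\end{proof}

\section{New Results on Matrix Pencil over the Orthant}

Let $Q=\R^n_+$. Write
\[
\langle u,v\rangle=(u^TAv,\,u^TBv),\qquad q^\circ(v)=\langle v,v\rangle,\qquad R=A-B.
\]
For $\lambda\in\R^2_+$ with $\lambda_1+\lambda_2=1$, put $p_\lambda=\lambda\cdot q$. Its quadratic part has matrix $P_\lambda=\lambda_1A+\lambda_2B$, and its linear part is $b_\lambda^Ty$. We drop the subscript when $\lambda$ is clear.

If $q^\circ(v)<0$ for some $v\ge0$, Lemma \ref{gap}(a) gives a ray certifying unboundedness. We therefore assume that
\begin{equation}\label{noneg}
\text{there is no }v\ge0\text{ with }q^\circ(v)<0 .
\end{equation}

A {\it zero} is a vector $e\ge0$, $e\ne0$, with $q^\circ(e)=0$. A subspace is {\it null} if $q^\circ$ vanishes on it. A zero is {\it flat} if it lies in a null subspace cut out by integer equations with coefficients of absolute value at most $H$. Here $H$ is a small integer, large enough to cover the subspaces constructed in Theorem \ref{zeros}. We remain free to enlarge it. A quadratic form over a field $K$ is {\it irreducible} if it is not a product of two linear forms over $K$.

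\begin{lem}\label{conj}
Let $\lambda$ be small, $K=\Q(\lambda_1)$, and $S\subseteq\{1,\dots,n\}$. Let $V\subseteq\R^S$ be a small null subspace, defined over $K$, in the kernel of the principal submatrix $(P_\lambda)_S$. Then $V$ lies in a small rational null subspace.
\end{lem}

\begin{proof}
The conjugates of $V$ in $\mathbb C^S$ are null, and they lie in the kernels of distinct members of the pencil. Vectors from two such kernels are orthogonal for both members, hence for $A$ and $B$. So the sum of the conjugates is null. It is spanned by the rational vectors obtained by expanding a basis of $V$ in a basis of $K$ over $\Q$.
\end{proof}

\begin{thm}\label{zeros}
Assume (\ref{noneg}). Let $e$ be a zero that is not flat, with support $S$.
\begin{itemize}
\item[(a)] Exactly one $\lambda$ satisfies $(P_\lambda e)_S=0$. It is small, and $P_\lambda e\ge0$. We call it the multiplier of $e$.
\item[(b)] Put $K=\Q(\lambda_1)$, $I=\{i:(Pe)_i=0\}$ and $N_e=\{v\in\R^S:(Pv)_I=0\}$. Let $V=N_e$, or let $V=N_e\cap b^\perp$ if $b^Te=0$. Then $R|_V$ is irreducible over $K$, and $e^TRv\ne0$ for some $v\in V$.
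\item[(c)] $P(y)\ge0$ for all $y\in\R^S+\R^I_+$.
\end{itemize}
\end{thm}

\begin{proof}
By (\ref{noneg}), no $v\ge0$ has $\langle e,v\rangle<0$. The theorem of the alternative gives $\lambda$ with $P_\lambda e\ge0$, and $P_\lambda(e)=0$ forces $(P_\lambda e)_S=0$. A second $\lambda$ with the latter property would put $e$ in the common kernel of $A_S$ and $B_S$, making it flat.

Suppose that $\lambda_1$ is not a root of any nonzero minor of $\tau A_S+(1-\tau)B_S$. By Cramer's rule there are small integer polynomial vectors $v_j(\tau)$ in the kernel of this matrix whose values at $\lambda_1$ span the kernel of $(P_\lambda)_S$. We have $\langle v_i(\tau),v_j(\tau')\rangle=0$ for $\tau\ne\tau'$, hence identically. The coefficient vectors of the $v_j$ therefore span a small rational null subspace containing $e$, a contradiction. This proves (a).

Since $P$ vanishes on $V$, a subspace of $V$ is null as soon as $R$ vanishes on it. If (b) failed, $e$ would lie in the kernel of a linear factor of $R|_V$ or in the radical of $R|_V$. It would then be flat by Lemma \ref{conj}.

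For (c), suppose $P(y)<0$. By (b) and the implicit function theorem, there are $v_\epsilon\in N_e$ of size $O(\epsilon)$ such that $u=e+\epsilon y+v_\epsilon$ has $R(u)=0$. For $\epsilon>0$ near $0$ we get $u\ge0$ and $A(u)=B(u)=P(u)=\epsilon^2P(y)<0$, contrary to (\ref{noneg}).
\end{proof}

A {\it cone certificate} consists of a small $\lambda$ and small linearly independent vectors $v_1,\dots,v_r\ge0$ over $K=\Q(\lambda_1)$, with span $V$, such that
\[
P|_V=0,\qquad R|_V\text{ is irreducible over }K,\qquad R(v_1)>0>R(v_2),\qquad b^Tv_i<0\ \ \forall i.
\]

\begin{thm}\label{cone}
A cone certificate implies that the problem is unbounded. Under (\ref{noneg}), one exists if some non-flat zero $e$, with multiplier $\lambda$, satisfies either
\begin{itemize}
\item[(a)] $b^Te<0$, or
\item[(b)] $b^Te=0$, and there is a small $f\ge0$ over $K$ with $Pf=0$ and $b^Tf<0$.
\end{itemize}
\end{thm}

\begin{proof}
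The form $R$ changes sign on the open cone spanned by the $v_i$. This cone therefore contains a smooth piece of the hypersurface $R=0$ of $V$. If $R|_V$ has rank at least three, no open part of the piece lies in a hyperplane. If the rank is two, the piece spans a hyperplane that is not defined over $K$. In both cases we can choose $u$ on the piece outside the countably many hyperplanes of $V$ defined over $K$.

The smallest rational subspace $U$ containing $u$ then contains $V$, and its vectors vanish outside the support of $u$. As $u$ is a smooth point, there is $a\in V$ at which $F$ and $G$ have equal slopes along $u$. Since $u^TPa=0$, this common slope is $b^Tu<0$. By Kronecker's theorem the ray $\R_+u$ is dense in $U/(U\cap\Z^n)$. Hence there are integer points $x_j=s_ju+a+o(1)$ in $U$ with $s_j\to\infty$. They are eventually nonnegative, and
\[
q(x_j)=s_j\,(b^Tu)\,(1,1)+o(s_j).
\]
So the problem is unbounded.

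For existence, take the cone $\{v\in N_e: v\ge0,\ b^Tv\le0\}$ in case (a), and the cone $\{v\in N_e:v\ge0,\ b^Tv=0\}+\R_+f$ in case (b). It is small, $P$ vanishes on its span, and $b$ is negative on its relative interior. By Theorem \ref{zeros}(b), $R$ is irreducible on its span and changes sign on the cone. Lemma \ref{gap}(a) provides $v_1,v_2$ in the relative interior, and we complete them to a basis there.
\end{proof}

The last result of this section replaces an approximate zero by an exact one. We write $v_I$ for $v$ with the coordinates outside $I$ set to $0$.

\begin{lem}\label{shadow}
Assume (\ref{noneg}). Let $D\subseteq\R^n_+\setminus\{0\}$ be a small rational polytope without flat zeros, and let $e$ be a small integer vector, possibly $0$. There is a moderate $\eta$ with the following property. If $\xi\in D$ satisfies $|q^\circ(\xi)|\le\eta$ and $|\langle e,\xi\rangle|\le\eta$, then $D$ contains a zero $e'$ with $\langle e,e'\rangle=0$ such that
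\begin{equation}\label{signs}
\mu(e')>0\ \Longrightarrow\ \mu(\xi)>\eta
\end{equation}
for $\mu(v)=b_\lambda^Tv$ and for all forms $\mu(v)=(P_\lambda v_I)_i$, with $I$ and $i$ arbitrary. Here $\lambda$ is the multiplier of $e'$.
\end{lem}

\begin{proof}
For distinct multipliers $\lambda,\lambda'$, the system $v\in D$, $q^\circ(v)=0$, $P_\lambda v\ge0$, $P_{\lambda'}v\ge0$ is unsolvable by Theorem \ref{zeros}(a). By Lemma \ref{gap}(b), zeros in $D$ with distinct multipliers are a moderate distance apart. So $\xi$ lies in a small rational polytope $D'\subseteq D$, cut from a grid, all of whose zeros have the same multiplier $\lambda$. For suitable $\eta$, Lemma \ref{gap}(b) shows that $D'$ does contain a zero. Now apply Lemma \ref{gap}(b) to the system consisting of $v\in D'$, $q^\circ(v)=0$, $\langle e,v\rangle=0$, and $\mu(v)\le0$ for every listed $\mu$ with $\mu(\xi)\le\eta$.
\end{proof}

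\section{Quadratic Equations over the Field of the Multiplier}

In this section $K\subset\R$ is a totally real number field, possibly $\Q$. We consider a nondegenerate irreducible form $\varphi$ on $K^r$ that is indefinite, while all its other conjugates are definite. Its bilinear form is $\varphi(\cdot,\cdot)$.

For an equation $\varphi(z)=c$ we choose the common sign of $\varphi$ and $c$ so that $c\ge0$. If $c=0$ and one of the two indices of $\varphi$ is $1$, we make it the positive index. Given $\zeta_+\in K^r$ with $\varphi(\zeta_+)>0$, call $z$ {\it admissible} if $z\ne0$, $\varphi(z)=c$ and, when the positive index is $1$, also $\varphi(z,\zeta_+)>0$. The last condition selects one of two real sheets.

We use three classical results.
\begin{itemize}
\item {\it Minkowski's theorem.} A full lattice $\mathfrak a$ in a number field contains a nonzero element with $|w|_\nu\le\rho_\nu$ at all complex embeddings $\nu$, provided that $\rho_\nu=\rho_{\bar\nu}$ and $\prod\rho_\nu\ge|{\rm disc}\,\mathfrak a|^{1/2}$.
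\item {\it Small zeros} (Vaaler \cite{Vaa}; see \cite[Theorems 2.1 and 3.1]{Fuk}). An isotropic form over $K$ has a nonzero zero whose logarithmic height is polynomial in the dimension, the logarithmic height of the form and $\log|{\rm disc}\,K|$. Hence a small nondegenerate form that represents a small $c$ over $K$ does so at a small vector.
\item {\it Strong approximation} \cite[104:4]{OM}. For $r\ge3$, the group $O'$ of rotations of $\varphi$ with trivial spinor norm is dense in the restricted product of the groups $O'_v$ over the finite places $v$.
\end{itemize}
The group $O'$ preserves each real sheet.

\begin{thm}\label{arith}
Given $K,\varphi,c,\zeta_+$ as above and a coset $X$ of a full $\Z$-lattice in $K^r$, deciding whether $X$ contains an admissible vector is in NP.
\end{thm}

\begin{proof}
Let $K=\Q(\theta)$ with $\theta$ integral. Put $O=\Z[\theta]$, and let $O_K$ be the maximal order. After diagonalizing and scaling, $\varphi=\sum a_iz_i^2$ with $a_i,c\in O$ and $X\subseteq O^r$. Since ${\rm disc}(\theta)O_K\subseteq O$, we can compute a small even integer $M$ with $X+MO_K^r=X$ that is divisible by all $a_i$, and by $c$ if $c\ne0$. When coordinates are rescaled below, we enlarge $M$ to keep these properties. At a place $v\mid M$, each element of $1+M^3O_v$ is the square of an element of $1+MO_v$.

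\medskip\noindent{\bf Case (a)} $r=2$. Irreducibility forces $c\ne0$. Let $E=K(\sqrt{-a_1a_2})$, with order $\mathcal O=O[\sqrt{-a_1a_2}]$ and relative norm $\Nm$. Put $w=a_1z_1+z_2\sqrt{-a_1a_2}$. We need $w\in\mathcal O$ with $\Nm w=a_1c$, in prescribed classes modulo $M$, and with a prescribed sign at a real embedding $\nu_0$.

Choose such a $w$ minimizing $T=\max_\nu\big|\log|w|_\nu\big|$. For $s\in[0,1]$, Minkowski's theorem gives a nonzero $w(s)\in\mathcal O$ with $|w(s)|_\nu\le|{\rm disc}\,\mathcal O|^{1/2}|w|_\nu^s$. Its absolute norm is at least $1$, while that of $w$ is bounded. Hence
\begin{equation}\label{logs}
\big|\log|w(s)|_\nu-s\log|w|_\nu\big|\le\Delta\qquad\text{for all }\nu,
\end{equation}
where $\Delta\ge1$ is polynomial in the input length. In particular, $\beta=\Nm w(s)$ is small.

Record $\beta$, the sign of $w(s)$ at $\nu_0$, and the class of $w(s)$ modulo $M\,{\rm N}_{K/\Q}(\beta)$. There are only $2^{\rm poly}$ records. Suppose that $s$ and $s'\ge s+3\Delta/T$ have the same record. Then $\epsilon=w(s)/w(s')$ lies in $1+M\mathcal O$, has relative norm $1$, and is positive at $\nu_0$. By (\ref{logs}), replacing $w$ by $w\epsilon$ lowers $T$ by at least $\Delta$. This is impossible, so $T$ is bounded.

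Take the least $k\ge1$ with $2^k\ge T$. Put $w_j=w(2^{j-k})$ for $j<k$, and $w_k=w$. By (\ref{logs}), $w_0$ is small and
\[
n_jw_{j+1}=\alpha_jw_j^2,\qquad n_j={\rm N}_{E/\Q}(w_j)^2,
\]
with small $\alpha_j\in\mathcal O$. The certificate lists $w_0$ and all $\alpha_j$, $n_j$ and $\Nm w_j$. The verifier checks the norms through this recursion. It computes $w_j$ modulo $Mn_j\cdots n_{k-1}$, checking divisibility at each step. The sign of $w_k$ at $\nu_0$ is that of $\alpha_{k-1}$.

\medskip\noindent{\bf Case (b)} $r\ge3$ and $c=0$. An admissible vector can exist only if $K=\Q$. The certificate is a small nonzero rational zero of $\varphi$, together with a small $y\in X$ such that $M^6\mid\varphi(y)$. Such a $y$ arises by reducing an admissible vector.

Conversely, let a prime $v$ divide $M$. If $|a_iy_i^2|_v\ge|M^3|_v$ for some $i$, multiply $y_i$ by $(1-\varphi(y)/a_iy_i^2)^{1/2}$. Otherwise $y\equiv0$ modulo $M\Z_v$, and we take a multiple of the given zero. Either way there is a nonzero $v$-adic zero congruent to $y$ modulo $M$. The punctured cone $\varphi=0$ is smooth and rational, so it satisfies weak approximation. Thus a rational zero on the required sheet satisfies all these congruences. Its denominator is prime to $M$, and we clear it by a positive integer congruent to $1$ modulo $M$.

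\medskip\noindent{\bf Case (c)} $c\ne0$, and either $r\ge4$, or $r=3$ and $-a_1a_2a_3c$ is a square in $K$. The certificate is a small $y\in X$ with $\varphi(y)\equiv c$ modulo $M^4O$. The verifier also checks that $c$ has the sign of $\varphi$ at each definite place.

At $v\mid M$, dividing $y$ by a square root of $\varphi(y)/c$ gives a local solution congruent to $y$ modulo $M$. At the other finite places $\varphi$ is unimodular and represents the unit $c$ integrally. By the Hasse--Minkowski theorem $\varphi(z_*)=c$ for some $z_*\in K^r$, and changing its sign if necessary puts $z_*$ on the required sheet.

The space $z_*^\perp$ is isotropic or has dimension at least three. Its rotations therefore have all spinor norms at every finite place. By Witt's theorem, $O'_v$ is transitive on the local solutions. Strong approximation now moves $z_*$ into $X$.

\medskip\noindent{\bf Case (d)} $c\ne0$, $r=3$ and $-a_1a_2a_3c$ is not a square. Consider the quaternion algebra with $i^2=-a_2a_3$ and $j^2=-a_1a_3$, and its order $\mathcal R=O[i,j]$. Identify $z$ with $a_1z_1i+a_2z_2j+z_3ij$, so that $\Nrd z=a_1a_2a_3\varphi(z)$. The group $O'$ consists of the conjugations by quaternions of norm $1$.

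Let $z\in X$ be admissible, and choose a small pure quaternion $z_*$ of the same norm. Then $E=K(z_*)$ is a field. The map $u\mapsto zuz_*^{-1}$ is an involution preserving the nondegenerate integral form $\Tr_{K/\Q}{\rm Trd}(u\bar u')$. A small multiple of this map preserves $\mathcal R$. Its eigenlattices $I_\pm\subseteq\mathcal R$ are therefore orthogonal, and their sum has bounded index. So $\det I_+$ is a bounded nonzero integer.

By the Skolem--Noether theorem, $I_+=u_0\mathfrak a$ with $u_0$ invertible and $\mathfrak a$ a full lattice in $E$. Moreover $|\det I_+|=|{\rm N}_{E/\Q}(\Nrd u_0)|\,|{\rm disc}\,\mathfrak a|$. Apply Minkowski's theorem to $\mathfrak a$ with $\rho_\nu=|\det I_+|^{1/2}|\Nrd u_0|_\nu^{-1/2}$. We get $u\in I_+$ whose norm is nonzero and small. Choose a small quaternion $u_1$ of the same norm, and put $h=uu_1^{-1}$ and $z'=u_1z_*u_1^{-1}$. Then $z=hz'\bar h$, where $z'$ is small and admissible, $\Nrd h=1$, and $h$ has a small denominator.

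Enlarge $M$ so that $Mz',Mh\in\mathcal R$. Reduce $h$ modulo $M^4\mathcal R$ to a small $h'$. The certificate is $(M,z',h')$. The verifier checks that $z'$ is admissible, that $Mz'\in\mathcal R$, and that
\[
y=h'z'\bar h'\in X,\qquad \Nrd h'\in1+M^3O.
\]
Suppose these tests pass. At $v\mid M$, dividing $h'$ by a square root of its norm gives an element of $O'_v$ that moves $z'$ to a vector congruent to $y$ modulo $M$. At the other finite places $z'$ is integral. Strong approximation again gives an admissible vector in $X$.
\end{proof}

An {\it equation certificate} for an instance on $\R^n_+$ consists of the following small data: $K,\varphi,c,\zeta_+$ as above, vectors $v_1,\dots,v_r\in K^n$, a rational subspace $N_0$, a rational point $x_0$, a $\Q$-linear map $L:K\to\Q^2$, and witnesses for (E2) and (E3) below. With $V(z)=\sum z_iv_i$ and $W(z)=\Tr_{K/\Q}V(z)$, we require:
\begin{itemize}
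\item[(E1)] $W$ is injective modulo $N_0$, and $q(x_0+W(z)+u)=q(x_0)+L(\varphi(z))$ for all $z\in K^r$ and $u\in N_0$. Moreover $q(x_0)+L(c)\le0$.
\item[(E2)] There is $\zeta_-\in K^r$ with $\varphi(\zeta_-)<0$ such that both $V(\zeta_\pm)+N_0$ contain positive vectors.
\item[(E3)] The coset $X=\{z:x_0+W(z)\in\Z^n+N_0\}$ contains an admissible vector.
\end{itemize}
Condition (E1) is an identity between quadratic polynomials plus linear algebra, and (E3) is witnessed by Theorem \ref{arith}. The value of the certificate is the first coordinate of $q(x_0)+L(c)$.

\begin{lem}\label{pump}
Given an equation certificate, some $x\in\N^n$ has $q(x)=q(x_0)+L(c)$.
\end{lem}

\begin{proof}
Let $z\in X$ be admissible. The vectors $\zeta\in\R^r$ for which $V(\zeta)+N_0$ contains a positive vector form an open convex cone $\mathcal U$. Let $\zeta\in\mathcal U$ be the first isotropic vector on the segment from $\zeta_+$ to $\zeta_-$. It is nonzero. After moving it slightly on the isotropic cone, $\varphi(z,\zeta)\ne0$. This number is positive if the positive index is $1$.

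There is a real vector $a$, orthogonal to $z$ and $\zeta$, with
\[
(c-\varphi(a))\,\varphi(z,\zeta)>0 .
\]
Indeed, both indices drop by one on $\{z,\zeta\}^\perp$. So $c-\varphi(a)$ can be made negative if the positive index is at least $2$. It can always be made positive, because either $c>0$ or the negative index is at least $2$.

Choose $\kappa$ so that $\zeta'=z-a-\kappa\zeta$ is isotropic. Then $\varphi(\zeta,\zeta')=\varphi(z,\zeta)$ and $\varphi(z,\zeta')=(c-\varphi(a))/2$. Thus the orthogonal projection of $z$ on the plane of $\zeta,\zeta'$ has a positive coefficient $\alpha$ at $\zeta$.

The conditions $\zeta\in\mathcal U$ and $\alpha>0$ are open. So we may assume that the plane is defined over $K$ and that $\varphi$ is irreducible on it. Irreducibility is automatic if $r=2$ or $K\ne\Q$. Otherwise we approximate at the same time an anisotropic plane at an odd prime of good reduction.

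On this plane $\varphi$ is a scaled norm form of a quadratic extension of $K$ with exactly two real places. Dirichlet's unit theorem gives a unit of relative norm $1$ and infinite order. Let it act on the plane, and act trivially on the orthogonal complement. A suitable power $g$ preserves $X$ and satisfies $g\zeta=\epsilon\zeta$ with $\epsilon>1$. The other conjugates of $\varphi$ are definite, so as $k\to\infty$,
\[
x_0+W(g^kz)=\alpha\epsilon^kV(\zeta)+O(1).
\]
Take $u\in N_0$ with $V(\zeta)+u>0$. Adding a suitable vector $\alpha\epsilon^ku+O(1)$ of $N_0$ gives an integer point, which is positive for large $k$. Now use (E1).
\end{proof}

\section{Solving (IQP1QC) via Matrix Pencils}

The following theorem takes the place of the S-lemma.

\begin{thm}\label{reduce}
Let $x$ be a solution of an instance on $\R^n_+$. Then $x$ is certified, or (\ref{noneg}) holds and there is a non-flat zero $e'$, with multiplier $\lambda$, such that:
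\begin{itemize}
\item[(R1)] the slope of $p_\lambda$ along $e'$ is nonpositive at some point of $\R^n_+$;
\item[(R2)] some solution $x'$ with $F(x')\le F(x)$ lies in a small rational polyhedron $Q'\subseteq\R^n_+$ with $P_\lambda\ge0$ on $\rec Q'$.
\end{itemize}
\end{thm}

\begin{proof}
We may assume (\ref{noneg}). We may also replace $x$ by any solution with no larger objective value.

\medskip\noindent{\bf Step 1. Reduction to one dominant direction.}
Consider the cone on which every integer linear form with coefficients bounded by $H$ has weakly the same sign as at $x$, and vanishes if it vanishes at $x$. This cone is small and lies in $\R^n_+$. Write
\[
x=\sum_{i=1}^ms_if_i,\qquad s_1\ge\dots\ge s_m>0,\quad m\le n,
\]
with real $s_i$ and small integer generators $f_i$ of the cone. Let $k$ be maximal such that $f_1,\dots,f_k$ span a null subspace. Put $Y=\max(1,s_{k+1})$, or $Y=1$ if $k=m$.

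If a nonnegative combination of the $f_i$ is flat, then all the $f_i$ that it uses lie in one null subspace, by the choice of the cone. Hence
\begin{equation}\label{nonflat}
\text{no nonnegative combination using all of }f_1,\dots,f_{k+1}\text{ is flat.}
\end{equation}

For $j\le k$ we have $q(y+tf_j)=q(y)+t\ell_j(y)$, where $\ell_j=(\ell_j^F,\ell_j^G)$ is a small integer affine map. It is constant along $f_1,\dots,f_k$. So $|\ell_j(x)|\le hY$ for a bounded integer $h\ge1$. Call $j$ {\it high} if $s_j>(h+1)Y$. The moves below lower a coefficient by at most $hY$ at a time, and they leave all $\ell_j(x)$ unchanged.

Let $j$ be high. If $\ell_j(x)\ge0$, subtract $f_j$ until $j$ is no longer high.

If $\ell_j^F(x)<0$ and $\ell_j^G(x)\le0$, apply Corollary \ref{one} to $G$ on $\{y\ge0:\ell_j^F\le-1,\ \ell_j^G\le0\}$. We get a small feasible point, and the ray from it along $f_j$ is a certificate.

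If $\ell_j^F(x)=0>\ell_j^G(x)$, apply Corollary \ref{one} to $F$ on $\{y\ge0:\ell^F_j=0,\ \ell_j^G\le-1\}$. We get a small point with $F=F(x)$, or a ray $y(s)$ with $F\to-\infty$. Adding a small multiple of $f_j$, respectively $s^3f_j$, gives a certificate.

So we may assume that the two slopes of each high index have strictly opposite signs. Suppose that $i\ne j$ are high. Put $v=|\ell_j^G(x)|f_i\pm|\ell_i^G(x)|f_j$, with the sign that makes $G$ constant along $v$ from $x$. There are three possibilities.
\begin{itemize}
\item The sign is minus. One of $\pm v$ does not increase $F$. Add it until $i$ or $j$ is no longer high.
\item The sign is plus and $F$ does not decrease along $v$. Subtract $v$ until $i$ or $j$ is no longer high.
\item The sign is plus and $F$ decreases along $v$. Say $\ell_j^G(x)>0>\ell_i^G(x)$. Then $x$ satisfies
\[
y\ge0,\qquad\ell_j^G\ge1,\qquad\ell_i^G\le-1,\qquad \ell_j^G\ell_i^F-\ell_i^G\ell_j^F\le-1 .
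\]
Only the last inequality is quadratic, so Corollary \ref{one} gives a small integer point of this system. From that point, both $F$ and $G$ decrease along a small positive combination of $f_i$ and $f_j$. This ray is a certificate.
\end{itemize}

We are left with at most one high index. Thus
\[
x=\hat x+te,\qquad t\in\N,
\]
where all coefficients of $\hat x$ are at most $CY$, with $C=h+1$. If $t>0$, then $e$ is one of $f_1,\dots,f_k$, and its two slopes have opposite signs. If $Y$ is bounded, then $\hat x$ is small and so is the best feasible $t$, and we are done. So assume $Y\ge Y_0$, where the bounded threshold $Y_0$ is chosen after all other constants. Then $\xi=\hat x/Y$ lies in
\[
D=\Big\{\sum\xi_if_i:\ 0\le\xi_i\le C,\ \ \xi_1,\dots,\xi_{k+1}\ge1\Big\}.
\]
By (\ref{nonflat}), $D$ contains no flat zero.

\medskip\noindent{\bf Step 2. Cases in which one inequality is automatic.}
Take $\eta$ from Lemma \ref{shadow}. Next choose a moderate $\eta'$ much smaller than $\eta$, and a bounded integer $T$ much larger than $1/\eta'$. Here ``much'' means by the bounded factors occurring below, which do not depend on $\eta'$ or $T$. If $t\le TY$, replace $\hat x$ by $x$, $t$ by $0$ and $C$ by $C+T$, and update $\xi$, $D$ and $\eta$. So $t=0$ or $t>TY$. Put $\omega=q^\circ(\xi)$.

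Let $D'\subseteq D$ be a small rational polytope containing $\xi$ and lying in a ball of moderate radius about $\xi$ on which $|q^\circ-\omega|\le\eta/2$.

Suppose $t=0$. If $|\omega|\le\eta$, go to Step 3 with $e=0$. Otherwise $q(x)\le0$ forces some $\omega_i<-\eta$, and Lemma \ref{auto} applies to $Q_0=\{\rho v:v\in D',\ \rho\ge Y_0\}$.

Suppose $t>TY$, and let $\ell$ be the slope map of $e$. Number the two functions as $q_1,q_2$ so that $\ell_1(\hat x)\ge1$ and $\ell_2(\hat x)\le-1$. From $q_1(x)\le0$ we get $t\ell_1(\hat x)\le-q_1(\hat x)\lesssim Y^2$. Hence $\ell_1(\hat x)\le\eta'Y$ and $\omega_1\le\eta$.

If $\ell_2(\hat x)<-\eta'Y$, Lemma \ref{auto} applies to $q_2$ on
\[
\{y+\tau e:\ y\in\rho D,\ \ \ell_2(y)\le-\eta'\rho,\ \ \tau\ge T\rho,\ \ \rho\ge Y_0\},
\]
where $q_2\le-\eta'\rho\tau/2$. If $\omega_2<-\eta$, it applies to $q_2$ on $\{y\in Q_0:\ell_2(y)\le-1\}+\R_+e$.

In the remaining situation $|\ell(\hat x)|\le\eta'Y$, and so $|\langle e,\xi\rangle|\le\eta$. If $|\omega|\le\eta$, go to Step 3. Otherwise $\omega_1<-\eta$ or $\omega_2>\eta$, and we go to Step 4.

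\medskip\noindent{\bf Step 3. The point $\xi$ is an approximate zero.}
Let $e'$ and $\lambda$ come from Lemma \ref{shadow}, and let $S,I$ be as in Theorem \ref{zeros}.

We first show that $p(\hat x)\le0$ unless $x$ is certified. This is clear for $t=0$, so let $t>0$. Then $e\in\R^S$ and $P(e)=0$. Since $P_S\succeq0$ by Theorem \ref{zeros}(c), we get $(Pe)_S=0$. Each $e'+se$ with $s\ge0$ is a non-flat zero with support $S$. By Theorem \ref{zeros}(a) its multiplier is $\lambda$. Letting $s\to\infty$ gives $Pe\ge0$.

If $\lambda\cdot\ell(\hat x)=b^Te+2e^TP\hat x$ is negative, then $b^Te<0$, and Theorem \ref{cone}(a) applies to $e'+se$ for large $s$. Otherwise $p(\hat x)=p(x)-t\lambda\cdot\ell(\hat x)\le0$, as claimed.

By (\ref{signs}) and Theorem \ref{zeros}(c),
\[
P(\hat x)=P(\hat x_I)+\sum_{i\notin I}\hat x_i\big((P\hat x_I)_i+(P\hat x)_i\big)\ge2\eta Y\sum_{i\notin I}\hat x_i .
\]
On the other hand, $p(\hat x)\le0$ gives $P(\hat x)\lesssim Y$. So the coordinates $\hat x_i=x_i$ with $i\notin I$ are bounded. Fixing them gives the polyhedron in (R2). Also $P(\hat x)\ge0$ gives $b^T\xi\le-p(0)/Y\le\eta$. By (\ref{signs}) we get $b^Te'\le0$, which is (R1).

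\medskip\noindent{\bf Step 4. The term $t\ell(\hat x)$ balances $q(\hat x)$.}
On the ball chosen in Step 2,
\begin{equation}\label{side}
q_1^\circ<0\text{ everywhere,}\qquad\text{or}\qquad q_2^\circ>0\text{ everywhere.}
\end{equation}
Let $\ell^\circ$ be the linear part of $\ell$. Write $\hat x=y_0+\sum u_ig_i$, with $u_i\in\N$, in a small lattice cone of $\{y\ge0:\ell_1\ge1,\ \ell_2\le-1\}$. Among those vectors $\ell(y_0)$ and $\ell^\circ(g_i)$ whose second coordinate is negative, let $d$ minimize $d_1/|d_2|$. Put $\lambda=(-d_2,d_1)$, without normalizing it in this step. Then $\lambda_1>0$, and $\lambda\cdot\ell(y_0)$ and all $\lambda\cdot\ell^\circ(g_i)$ are nonnegative integers.

We claim that $x$ is certified if some $v$ satisfies
\begin{equation}\label{star}
v\ge0,\qquad\ell^\circ(v)\in\R_+d,\qquad q_1^\circ(v)<0,\qquad P(v)<0 .
\end{equation}
By Lemma \ref{gap}(a) we may take $v$ small and integer. There is a small rational $\kappa>0$ with $q^\circ(v)+\kappa d<0$. Put $y(s)=y_0+s^2v+sg$, where $g=0$ if $d=\ell(y_0)$, and otherwise $g$ is a $g_i$ with $\ell^\circ(g_i)=d$. The leading term of $\ell(y(s))$ is $\alpha s^jd$, with $\alpha>0$ and $j\le2$. Hence
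\[
q\big(y(s)+(\kappa/\alpha)s^{4-j}e\big)=s^4\big(q^\circ(v)+\kappa d\big)+O(s^3).
\]
Replacing $s$ by a small multiple makes this curve integral, which proves the claim.

\smallskip\noindent{\it Case (a)} $\lambda\cdot\ell(\hat x)>0$. Let $v$ be the sum of those $u_ig_i$ with $\lambda\cdot\ell^\circ(g_i)=0$. Then $|\hat x-v|\lesssim\lambda\cdot\ell(\hat x)\lesssim\eta'Y$, so $v/Y$ lies in the ball. Furthermore,
\[
|P(v)-p(\hat x)|\lesssim Y\,\lambda\cdot\ell(\hat x),\qquad p(\hat x)\le-TY\,\lambda\cdot\ell(\hat x).
\]
Thus $P(v)<0$, and (\ref{side}) gives $q_1^\circ(v)<0$. So (\ref{star}) holds.

\smallskip\noindent{\it Case (b)} $\lambda\cdot\ell(\hat x)=0$. Now $\lambda>0$ and $p(\hat x)=p(x)\le0$. The point $\hat x$ lies in
\[
Q_1=\{y\in{\rm cone}\,D':\ \lambda\cdot\ell(y)=0,\ \ \ell_1(y)\ge1\}.
\]
If $P$ takes a negative value on $\rec Q_1$, then (\ref{star}) holds by (\ref{side}). So let $P\ge0$ there.

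Corollary \ref{one}, applied to $p$ on $Q_1$, gives a ray or a lattice cone with a small base point $y_1$. For every nonzero direction $f$ in it we have $P(f)=0$, and the slope of $p$ along $f$ at $y_1$ is nonpositive. By (\ref{side}), $q^\circ(f)$ is a negative multiple of $d$.

\smallskip\noindent{\it Subcase (b1)} Some such $f$ has $\ell^\circ(f)\ne0$. Then $e'=f+\kappa e$ is a zero for some $\kappa>0$, and it is not flat by (\ref{nonflat}). Its support contains that of $e$, so its multiplier is orthogonal to $2\langle e,e'\rangle=\ell^\circ(f)$. The multiplier is therefore $\lambda$, normalized. Then (R1) holds at $y_1$, and (R2) holds with $Q'=Q_1+\R_+e$.

\smallskip\noindent{\it Subcase (b2)} We have a ray $y_1+sf$ with $p\to-\infty$, and $\ell$ is a constant $\ell^*$ on it. Let $s$ run through the multiples of $|\ell^*_1\ell^*_2|$. There is a small polynomial $\tau(s)$, integral there, for which $G(y_1+sf+\tau(s)e)$ is a nonpositive constant. Since $q^\circ(f)$ is a negative multiple of $d$, we have $\tau(s)\to+\infty$. Along this curve $F\to-\infty$, because $p$ does.

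\smallskip\noindent{\it Subcase (b3)} Both $p$ and $\ell=\ell^*$ are constant on a lattice cone containing $\hat x$. Then $p(x)$ is small, and so is $q(x)$, since $\lambda>0$ and $q(x)\le0$. If $\hat x$ is small, so is $x$. Otherwise reduce the cone coordinates of $\hat x$ modulo $\ell_1^*$ to obtain a small point $y$. By Lemma \ref{gap}, $|f|^2\lesssim-q_1^\circ(f)$ for the directions $f$ of this cone. So we can keep $y$ large enough that $q_1(y)<q_1(x)$. The vector $q(x)-q(y)$ is parallel to $\ell^*$, and its first coordinate is a positive integer multiple of $\ell_1^*$. So it equals $\tau\ell^*$ with $\tau\in\N$ small, and $y+\tau e$ is a small solution with the same $q$ as $x$.
\end{proof}

It remains to treat a positive semidefinite member of the pencil.

\begin{thm}\label{psd}
Let $x$ be a solution of an instance on $\R^n_+$. Suppose that $\lambda$ is small and that $p_\lambda$ and $x$ satisfy alternative (ii) of Lemma \ref{copos}. Then $x$ is certified.
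\end{thm}

\begin{proof}
If $\lambda$ has a zero coordinate, then $F$ or $G$ is constant on the small affine space $x+N$, and Lemma \ref{auto} applies. So let $\lambda>0$. Put $\sigma=\lambda_2/\lambda_1$ and $K=\Q(\sigma)$. Since $p(x)$ is bounded and $q(x)\le0$, the vector $q(x)$ is small.

Let $N_0$ be the radical of $B|_N$ if $K=\Q$, and let $N_0=\ker A\cap\ker B$ otherwise. Extend a basis of $N_0$ to a basis of $N$ by small vectors $v_1,\dots,v_r\in K^n$. Define $V,W$ as in Section 4, and put $\varphi(z)=B(V(z))$.

We claim that $\varphi$ is nondegenerate, that its other conjugates are definite, and that $K$ is totally real if $r>0$. Only $K\ne\Q$ needs proof. Let $\tau\ne\sigma$ be a conjugate of $\sigma$. For a complex vector $v\in\ker(A+\tau B)$ outside the complexification of $N_0$, we have $(A+\sigma B)v\ne0$, and so
\[
0<v^*(A+\sigma B)v=(\sigma-\tau)\,v^*Bv .
\]
Hence $\tau$ is real and the corresponding conjugate of $\varphi$ is definite. The claim follows.

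The kernels of distinct members of the pencil are orthogonal for $A$ and $B$. Therefore
\begin{equation}\label{trace}
q^\circ(W(z))=\big(-\Tr(\sigma\varphi(z)),\ \Tr\varphi(z)\big)=:L(\varphi(z)).
\end{equation}
In particular, $W$ is injective modulo $N_0$, and $B$ is nondegenerate on the real span $\mathcal W$ of its image. The rational subspace $\mathcal W+N_0$ contains $N$, so $x+\mathcal W+N_0$ is small.

We shall use the following observation twice. Let $Q_1\subseteq\R^n_+$ be a small rational polyhedron containing $x$. Then
\begin{equation}\label{easy}
x\text{ is certified if }\varphi\text{ is reducible or }B\text{ does not change sign on }N\cap\rec Q_1 .
\end{equation}
Indeed, each zero in $\rec Q_1$ lies in $N$. In the first case it lies in the kernel of a linear factor of $B|_N$. In the second it lies in the radical of $B$ on the span of its face of $N\cap\rec Q_1$. By Lemma \ref{conj} it lies in a small rational null subspace. Pass to a lattice cone of $Q_1$ containing $x$, and enlarge $H$. Then all zeros are flat, and Theorem \ref{reduce} certifies $x$.

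\medskip\noindent{\bf Case (a)} On $x+\mathcal W+N_0$, the map $q$ is constant along $N_0$. This always holds when $K\ne\Q$, because the slopes of $F$ and $G$ along rational vectors of $N_0$ are rational constants, while the slope of $F+\sigma G$ is zero.

Choose a small rational $x_0\in x+\mathcal W+N_0$ with $\nabla G(x_0)\perp\mathcal W$. Since $p$ is constant along $N$, the rational vector $\nabla F(x_0)$ is orthogonal to all $v_i$, hence to $\mathcal W$. By (\ref{trace}), the identity in (E1) holds.

Write $x\in x_0+W(z)+N_0$ with $z\in K^r$, and put $c=\varphi(z)$. The other conjugates of $z$ are bounded, because $x$ is at bounded distance from $N$. The trace of $c$ is $G(x)-G(x_0)$, and $z$ has a small denominator. So $c$ is small. If $z=0$, apply Lemma \ref{auto} on $(x_0+N_0)\cap\R^n_+$. Let $z\ne0$. By (\ref{easy}) we may assume that $\varphi$ is irreducible and indefinite. Normalize the sign of $\varphi$, $c$ and $L$ as in Section 4.

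If the positive index of $\varphi$ is at least $2$, put $Q_1=\R^n_+$. Otherwise let $\mathcal K$ be the half of the double cone $\varphi\ge0$ that contains $z$. Take a small $\zeta_0$ in its interior. Rounding the form $\varphi(\zeta_0,\cdot)$ gives a small rational linear form $\mu$ on $\R^n$ that vanishes on $N_0$ and is positive on $V(\mathcal K\setminus\{0\})$. Then $\mu(x)\ge-M$ for a small $M$. Put $Q_1=\{y\ge0:\mu(y)\ge-M\}$.

By (\ref{easy}) we may assume that $B$ changes sign on $N\cap\rec Q_1$. Use Lemma \ref{gap}(a) to pick small vectors of both signs there, and perturb them by a positive vector of $N$. This gives $\zeta_\pm$ as in (E2). If the positive index is $1$, the inequality $\mu\ge0$ puts $\zeta_+$ in $\mathcal K$. So $z$ is admissible, and we have an equation certificate of value $F(x)$.

\medskip\noindent{\bf Case (b)} $K=\Q$, and on $x+N$ the function $G$ has a constant slope $\kappa\ne0$ along a small integer vector $u\in N_0$. By (\ref{easy}) we may assume that $\varphi$ is irreducible and that there are small positive integer vectors $v_\pm\in N$ with $B(v_+)>0>B(v_-)$. Choose the complement $\mathcal W$ of $N_0$ so that $v_\pm=V(\zeta_\pm)$.

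Reduce $x$ modulo $\kappa(N\cap\Z^n)$ to a small point, and add $M|\kappa|v_+$ for a sufficiently large but bounded integer $M$. This changes $G$ by a multiple of $\kappa$, which we undo along $u$. The result is a small integer point $x_1\in x+N$ with $q(x_1)=q(x)$.

Let $x_0$ be the critical point of $G$ on $x_1+\mathcal W$. Then $x_1=x_0+V(z)$, where $z-M|\kappa|\zeta_+$ does not depend on $M$. So $c=\varphi(z)>0$ and $z$ is admissible. This is an equation certificate of value $F(x)$, with $\{0\}$ in place of $N_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first show that every solution $x$ is certified. Pass to an orthant and apply Theorem \ref{reduce}. If $x$ is not yet certified, we obtain $\lambda$, $Q'$ and $x'$. Pass to a lattice cone of $Q'$ containing $x'$. There $P_\lambda$ is copositive, and we apply Lemma \ref{copos} to $p_\lambda$. In alternative (ii), Theorem \ref{psd} finishes the argument.

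In alternative (i), apply Theorem \ref{reduce} once more, to the restricted instance. Either it certifies $x'$, or it returns a non-flat zero $e'$ satisfying (R1). Copositivity gives $P_\lambda e'\ge0$, so the multiplier of $e'$ is the same $\lambda$. For the same reason the slope of $p_\lambda$ along $e'$ is least at the origin. Thus (R1) gives $b^Te'\le0$, and Theorem \ref{cone} provides a cone certificate.

Membership in NP in (a) follows by replacing $F$ with $F-\gamma$.

Suppose that the problem is feasible. By Corollary \ref{one} it has a small feasible point, and we subtract the objective value of that point from $F$. If the optimal value is finite, it is attained, because $F$ takes integer values. An optimal point is then a solution. Its certificate has exactly the optimal value, which is therefore small. Binary search with (a) completes (c).

If the problem is unbounded, take a solution whose objective value is below every finite certificate value. Its certificate has value $-\infty$. This gives membership in NP in (b).

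Finally, integer linear feasibility reduces to (a) with $F=G=0$. It reduces to (b) with $G=0$ and $F$ equal to one additional free variable.
\end{proof}

\section{(IQP1QC) in the Hard Case}

The first example shows that equation certificates cannot be replaced by explicit points. The second shows how an irrational multiplier arises from integer data, and why we have kept all variables integer.

\begin{exam}
Let $F=x_1^2-5^{2k+1}x_2^2+1$, $G=-F$ and $Q=\R^2_+$. The only positive semidefinite member of the pencil is $A+B=0$. The optimal value is $0$. The input has $O(k)$ bits, while every optimal solution has $\Omega(5^k)$ bits \cite{Lag}.
\end{exam}

\begin{exam}
For $i=1,\dots,4$ put $z_i=x_i+\sqrt2\,y_i$ and $z_i'=x_i-\sqrt2\,y_i$. Define integer quadratic forms $F,G$ in $(x,y)$ by
\begin{align*}
F-\sqrt2\,G&=z_1^2-\sqrt2\,z_2^2+z_3^2-\sqrt2\,z_4^2,\\
F+\sqrt2\,G&=z_1'^2+\sqrt2\,z_2'^2+z_3'^2+\sqrt2\,z_4'^2 .
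\end{align*}
The only positive semidefinite member of the pencil is $A+\sqrt2B$. Over the reals, $F\le0$ and $G\le0$ hold exactly when $z'=0$ and
\[
x_1^2-\sqrt2\,x_2^2+x_3^2-\sqrt2\,x_4^2=0 .
\]
Let $x_1,x_2\ge1$ be integers, let the other variables be continuous, and impose $0\le x_3,x_4\le\rho$. This mixed-integer system is feasible if and only if
\[
-\rho^2\le x_1^2-\sqrt2\,x_2^2\le\sqrt2\,\rho^2
\]
has a solution in positive integers. It is feasible for all rational $\rho>0$ if and only if the continued fraction of $2^{1/4}$ has unbounded partial quotients. To our knowledge, that question is open.
\end{exam}

\section{Conclusions}

Integer quadratic programming over a rational polyhedron stays in NP when one arbitrary quadratic inequality is added, although short solutions are lost. Unboundedness has short certificates, and a finite optimal value has polynomial size. The proof needs an implicit description of a solution of finite value only on affine slices where the pencil has a positive semidefinite member and the problem becomes one quadratic equation over the field of the multiplier. We have not treated continuous variables. The last example shows that, together with linear constraints, they bring in the Diophantine approximation of algebraic numbers.

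\begin{thebibliography}{99}
\bibitem{AH} C. Ari and R. Hildebrand, Curvature batching for integer and mixed-integer quadratic programming, arXiv:2604.04851, 2026.
\bibitem{DDM} A. Del Pia, S. S. Dey and M. Molinaro, Mixed-integer quadratic programming is in NP, Math. Program. 162 (2017), 225--240.
\bibitem{DS} A. Del Pia and B. Sommerfeld, Frank--Wolfe theorems for mixed integer quadratic optimization, arXiv:2611.15055, 2026.
\bibitem{Die} R. Dietmann, Small solutions of quadratic Diophantine equations, Proc. London Math. Soc. 86 (2003), 545--582.
\bibitem{FT} A. Frank and \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987), 49--65.
\bibitem{Fuk} L. Fukshansky, On effective Witt decomposition and Cartan--Dieudonn\'e theorem, arXiv:math/0501282.
\bibitem{GS} F. Grunewald and D. Segal, On the integer solutions of quadratic equations, J. Reine Angew. Math. 569 (2004), 13--45.
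\bibitem{HLS} Y. Hsia, G.-X. Lin and R.-L. Sheu, A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil, arXiv preprint, December 2013.
\bibitem{Jer} R. G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, Oper. Res. 21 (1973), 221--224.
\bibitem{Lag} J. C. Lagarias, Succinct certificates for the solvability of binary quadratic Diophantine equations, arXiv:math/0611209; preliminary version in FOCS 1979.
\bibitem{Len} H. W. Lenstra, Jr., Algorithms in algebraic number theory, Bull. Amer. Math. Soc. 26 (1992), 211--244.
\bibitem{More} J. J. Mor\'e, Generalizations of the trust region problem, Optim. Methods Softw. 2 (1993), 189--209.
\bibitem{OM} O. T. O'Meara, Introduction to Quadratic Forms, Springer, 1963.
\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
\bibitem{Sie} C. L. Siegel, Zur Theorie der quadratischen Formen, Nachr. Akad. Wiss. G\"ottingen Math.-Phys. Kl. II (1972), 21--46.
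\bibitem{Thi} C. Thiel, Short proofs using compact representations of algebraic integers, J. Complexity 11 (1995), 310--329.
\bibitem{Vaa} J. D. Vaaler, Small zeros of quadratic forms over number fields, Trans. Amer. Math. Soc. 302 (1987), 281--296.
\end{thebibliography}

\end{document}
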